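# Determining Long Patterns Using Short Ones: The Sharp Order $m^3/\log^2 m$ for iid Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much must be known about an iid source, on any countable alphabet, to determine the distribution of its length-$n$ patterns. Tang (2022) bounds pattern regret by grouping sources according to about $n^{1/3}(\log n)^{1/3}$ statistics. We prove that any piecewise continuous choice of this many statistics leaves a group with redundancy and regret at least $n^{1/3-o(1)}$. To make the redundancy of every group vanish, order $n^{1/3}(\log n)^{2/3}$ such statistics are necessary, and that many power sums of the probabilities suffice. In particular, two sources with the same pattern distribution at length $m$ remain close in total variation up to a length of order $m^3/\log^2 m$, and this order is sharp. We also show that the expected profile determines the pattern distribution, up to vanishing total variation, at precision $e^{-C\log^2 n}$ but not at precision $e^{-c\log^2 n}$.

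**Keywords:** Patterns, profiles, minimax redundancy, divergence covering, moment matching

## 1. Introduction

How much do we need to know about a large-alphabet source in order to predict its pattern? The pattern of a sequence records which positions hold equal symbols and discards the names of the symbols. When nothing is known about the source, the cost of prediction under log-loss is the minimax regret $\hat R(\mathcal I_\Psi^n)$ of the class of iid patterns. By Orlitsky et al. (2004) and Tang (2022), for large $n$,

$$c\,n^{1/3}\le \hat R(\mathcal I_\Psi^n)\le C\,n^{1/3}(\log n)^{4/3}. \tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and logarithms are natural.

The upper bound in (1) rests on a covering lemma (Tang, 2022, Lemma 7). Its proof cuts the range of probabilities into $t$ tiers and groups together sources with the same number of symbols in each tier. At length $n$, each group fits in a Kullback-Leibler (KL) ball of radius $O(n\log^2 n/t^2)$. The choice $t\approx 2n^{1/3}(\log n)^{1/3}$ gives (1), while a constant radius would take $t$ of order $\sqrt n\log n$. We study how far this can be improved with other statistics and other centers.

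Our results follow, with definitions deferred to Sections 1.1 to 1.3. Let $\mu_P^n$ be the distribution of the pattern of $n$ draws from $P$, and let TV denote total variation distance.

**Theorem 1**

*(a) Let $1\le m\le n$. If two sources satisfy $\mathrm{TV}(\mu_P^m,\mu_{P'}^m)\le e^{-2m}$, then*

$$\mathrm{TV}(\mu_P^n,\mu_{P'}^n)\le Cn^8\exp\left(-c\sqrt{m^3/n}\right). \tag{2}$$

*(b) If $n$ is large and $m\le c\,n^{1/3}(\log n)^{2/3}$, there are sources with $\mu_P^m=\mu_{P'}^m$ and $\mathrm{TV}(\mu_P^n,\mu_{P'}^n)\ge 1-e^{-n^{1/4}}$.*

Thus patterns of length $m$ determine patterns up to a length of order $m^3/\log^2 m$, and no further. Knowing $\mu_P^m$ is the same as knowing the power sums $\sum_i p_i^r$ for $r\le m$. The next theorem compares power sums with all other *summaries*, meaning piecewise continuous lists of statistics.

**Theorem 2** *Let $t$ be an integer with $n^{1/3}\le t\le cn$.*

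*(a) Every summary of size $t$ has a group $\mathcal G$ whose minimax regret and redundancy satisfy*

$$\hat R_n(\mathcal G)\ge \bar R_n(\mathcal G)\ge n^{1/3}\exp\left(-C\sqrt{t^3/n}\right). \tag{3}$$

*(b) If the summary consists of the first $t$ power sums, then for every group $\mathcal G$ there is a source $Q$ with*

$$\sup_{P\in\mathcal G}D(\mu_P^n\|\mu_Q^n)\le Cn^{10}\exp\left(-c\sqrt{t^3/n}\right). \tag{4}$$

With Tang's number of statistics, no summary and no choice of centers can bring the radius below $n^{1/3}e^{-O(\sqrt{\log n})}$. With $C(\log n)^{1/3}$ times as many, power sums bring it below $1/n$.

Another natural description of a source is its expected profile. Let $\Delta_n(P,P')$ be the $\ell_1$ distance between expected profiles at length $n$.

**Theorem 3**

*(a) If $1\le L\le\sqrt n$ and $\Delta_n(P,P')\le e^{-L^2}$, then $\mathrm{TV}(\mu_P^n,\mu_{P'}^n)\le Cn^6e^{-cL}$.*

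*(b) For large $n$ there are sources with $\Delta_n(P,P')\le e^{-c\log^2 n}$ and $\mathrm{TV}(\mu_P^n,\mu_{P'}^n)\ge 1-e^{-n^{1/4}}$.*

Our upper bounds place no restriction on the alphabet or the probabilities. The sources in our lower bounds have at most $n$ symbols, each of probability at least $1/n$, so they belong to the class that Tang covers.

The next subsections give the definitions and discuss earlier work.

### 1.1. Patterns and Profiles

The *pattern* of a sequence replaces each symbol by its rank in order of first appearance. The *profile* is the multiset of positive symbol counts. For example, *pepper* has pattern $121123$ and profile $\{3,2,1\}$.

A *source* is a sequence $P=(p_1\ge p_2\ge\cdots)$ of nonnegative numbers with sum one, sampled iid. Let $\varphi_r$ count the symbols seen exactly $r$ times in $n$ draws. Then

$$\Delta_n(P,P')\triangleq\sum_{r=1}^n\left|\mathbb E_P\varphi_r-\mathbb E_{P'}\varphi_r\right|.$$

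### 1.2. Induced Probabilities and Power Sums

The power sum $\sum_i p_i^r$ is the probability that the first $r$ draws are equal. Conversely, every pattern probability at length $m$ is a polynomial in the first $m$ power sums. Hence $\mu_P^m=\mu_{P'}^m$ exactly when these sums agree. For example, $(\frac12,\frac12)$ and $(\frac23,\frac16,\frac16)$ agree at length 2 but not at length 3.

Patterns with the same profile are equally likely, so the TV distance between two sources is the same for patterns as for profiles. It is nondecreasing in the length, because a pattern determines its prefixes.

We write $\mathrm{poi}(\lambda,r)=e^{-\lambda}\lambda^r/r!$. If the number of draws is Poisson with mean $\lambda$, the symbol counts are independent Poisson variables with means $\lambda p_i$.

### 1.3. Summaries, Regret and Redundancy

For a set $\mathcal G$ of sources, the minimax redundancy and minimax regret are

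$$\bar R_n(\mathcal G)\triangleq\inf_\mu\sup_{P\in\mathcal G}D(\mu_P^n\|\mu),\qquad \hat R_n(\mathcal G)\triangleq\inf_\mu\sup_{P\in\mathcal G}\max_\psi\log\frac{\mu_P^n(\psi)}{\mu(\psi)}.$$

Here $\mu$ ranges over all distributions on length-$n$ patterns $\psi$. So $\bar R_n(\mathcal G)$ is the radius of the smallest KL ball containing $\mathcal G$. It is at most $\hat R_n(\mathcal G)$, and at least the mutual information between source and pattern under any prior on $\mathcal G$.

**Definition 4 (Summary)** *A summary of size $t$ is a map $T$ from sources to $\mathbb R^t$, together with at most $t$ cut points in $(0,1)$. For each $k$, we require $T$ to be continuous on the set of sources that have exactly $k$ positive probabilities, none of them a cut point. A group is a nonempty level set of $T$.*

Examples include tier counts, power sums, and moments taken within tiers. Some regularity is needed, since one arbitrary real number can encode the whole source.

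### 1.4. Earlier Work on Covering and Moment Matching

Acharya et al. (2012, 2013) found the order $n^{1/3}$ of pattern redundancy and regret up to logarithmic factors, and Tang (2022) reduced the factor for regret. Han and Shiragur (2021) cover profile distributions in order to analyze profile maximum likelihood. These arguments compare sources whose individual probabilities are close. For KL covers of labeled distributions, see Compton et al. (2026).

Raskhodnikova et al. (2009) and Valiant (2011) showed that matching moments makes profiles indistinguishable when the probabilities are at most a small multiple of $1/n$. Local moment matching (Han et al., 2018) reaches larger probabilities by using separate moments in each of many intervals. Roos (2000) and Daskalakis and Papadimitriou (2015) give moment comparisons for sums of Bernoulli variables. Han and Niles-Weed (2024) compare a shuffled independent sample with an iid sample from the average distribution.

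To our knowledge, neither the threshold in Theorem 1 nor that in Theorem 3 was known, and there was no lower bound for general summaries.

## 2. Overview of Proof

Section 3 proves the lower bounds. We place $N$ symbols per unit length on the scale of $\sqrt{np}$, up to a constant factor. A product of bounded functions of the counts detects the position of each symbol with signal $e^{-O(N)}$. Gromov's waist theorem then finds many well-separated placements in a single group.

Section 4 shows that matching $m$ power sums nearly matches all polynomials of degree about $m^{3/2}$. The gain comes from the constraint that the probabilities sum to one.

Section 5 shows that nearly matching polynomials of degree $J$ controls length-$n$ patterns with error about $e^{-cJ/\sqrt n}$. We join the two sources by a short chain along which the polynomials stay matched. At each step, the gradient of any bounded test is close to a polynomial. We then assemble the three theorems.

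## 3. Lower Bounds Using Product Statistics

We first build a bounded function of a Poisson count whose mean equals one at a prescribed rate and decays away from it.

**Lemma 5** *For every real $s\ge2$ there is a function $h_s$ on the nonnegative integers, with $h_s(0)=0$, whose mean $H_s(\lambda)=\sum_r\mathrm{poi}(\lambda,r)h_s(r)$ satisfies*

$$H_s(s)=1,\qquad H_s(\lambda)\le e^{-(\sqrt\lambda-\sqrt s)^2/4},\qquad 0\le h_s(r)\le 2H_s(r).$$

**Proof** Let $l=\lfloor s/2\rfloor$ and $\alpha=l/s\in[\frac14,\frac12]$. Define

$$h_s(r)=\binom rl\alpha^l(1-\alpha)^{r-l}\Big/\mathrm{poi}(l,l),$$

which is zero for $r<l$. With $y=\lambda/s$, Poisson thinning gives

$$H_s(\lambda)=\frac{\mathrm{poi}(\alpha\lambda,l)}{\mathrm{poi}(l,l)}=e^{-l(y-1-\log y)}.$$

The first two claims follow, since $y-1-\log y\ge(\sqrt y-1)^2$. For $r\ge l$,

$$h_s(r)=H_s(r)\,\frac{\mathrm{poi}((1-\alpha)r,\,r-l)}{\mathrm{poi}(r,r)}\le\sqrt e\,H_s(r).$$

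Here we used the standard bounds $\mathrm{poi}(\lambda,j)\le(2e\lambda)^{-1/2}$ and $\mathrm{poi}(r,r)\ge1/(e\sqrt r)$. ∎

We also need the Gaussian waist theorem (Gromov, 2003; see Klartag, 2017). Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. If $t\le k$ and $f:\mathbb R^k\to\mathbb R^t$ is continuous, then some level set $\mathcal F$ of $f$ satisfies

$$\gamma_k\{x:\mathrm{dist}(x,\mathcal F)\le r\}\ge\gamma_t\{x:\|x\|_2\le r\}\quad\text{for all }r>0. \tag{5}$$

**Lemma 6** *Let $n^{1/3}\le t\le n/(2\cdot10^6)$, and set*

$$k=1000t,\qquad N=\left\lceil40\sqrt{k^3/n}\right\rceil,\qquad w=ke^{-23N}.$$

*Every summary of size $t$ has a group $\mathcal G$ with $\bar R_n(\mathcal G)\ge ke^{-48N}$. This group contains two sources whose length-$n$ patterns have TV distance at least $1-4e^{-w}$.*

**Proof** The assumptions give $40\le N\le k\le n/2000$.

*A family on which the summary is continuous.* For $1\le i\le2k$ and $a_i\in[0,1]$, let

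$$\lambda_i(a)=\left(2+\frac{2i+a_i}{N}\right)^2,\qquad p_i(a)=\frac{2\lambda_i(a)}n .$$

The ranges of the $p_i$ are disjoint. We can therefore choose a set $I$ of $k$ indices whose ranges contain no cut point, and we discard the others.

Since $\sqrt{\lambda_i}\le7k/N$, we have $\sum_{i\in I}\lambda_i\le n/32$. The sum $\sum_{i\in I}p_i(a)$ is at most $1/16$, and it varies by at most $28k^2/(nN^2)<1/(50k)$.

Add two large symbols, with probabilities $\beta-\sum_{i\in I}p_i(a)$ and $1-\beta$. The interval $(\frac14,\frac12)$ contains an open interval of length at least $1/(4t+4)$ with no cut point. Choose the constant $\beta$ so that the first large probability always lies in this interval and the second is not a cut point. Both are at least $1/4$.

After sorting, we obtain sources $P_a$ for $a\in[0,1]^I$, and $T(P_a)$ is continuous in $a$.

*Many separated sources in one group.* Compose $a\mapsto T(P_a)$ with the coordinatewise Gaussian distribution function, which is $(2\pi)^{-1/2}$-Lipschitz and carries $\gamma_k$ to the uniform measure. Apply (5) with $r=\sqrt{2t}$, for which the right side is at least $1/2$. We obtain a level set in the cube whose $\sqrt t$-neighborhood has volume at least $1/2$.

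Let $\mathcal C$ be a maximal subset of this level set with pairwise Euclidean distances at least $\sqrt t$. Balls of radius $2\sqrt t$ around $\mathcal C$ cover the neighborhood. Each has volume at most $(8\pi et/k)^{k/2}\le3^{-k}$. Hence $|\mathcal C|\ge3^k/2\ge e^k$. Let $\mathcal G$ be the group containing these sources.

*The tests.* Take a Poisson number of draws with mean $n/2$. Under $P_b$, the $k+2$ counts $X_i$ are independent, with means $\lambda_i(b)$ for $i\in I$. Define

$$Z_a=\sum_{j\in I}\ \prod_i\left(1-h_{\lambda_j(a)}(X_i)\right). \tag{6}$$

This depends only on the profile, because $h_s(0)=0$. Every factor lies in $[-1,1]$. Under $P_a$, the $j$th factor of the $j$th product has mean zero, so $\mathbb E_aZ_a=0$.

Under $P_b$, Lemma 5 bounds the means of the factors in the $j$th product as follows.

- The factor $i=j$ has mean at least $1-e^{-(a_j-b_j)^2/(4N^2)}\ge(a_j-b_j)^2/(8N^2)$.
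- Each large symbol contributes at least $1-e^{-n/128}\ge1/2$.
- For the remaining $i$, we have $|\sqrt{\lambda_i(b)}-\sqrt{\lambda_j(a)}|\ge|i-j|/N$. Together they contribute at least

$$\prod_{d\ge1}\left(1-e^{-d^2/(4N^2)}\right)^2\ge\exp\left(2\int_0^\infty\log\left(1-e^{-u^2/(4N^2)}\right)du\right)=e^{-2\sqrt\pi\,\zeta(3/2)N}\ge e^{-10N}.$$

Thus for distinct $a,b\in\mathcal C$,

$$\mathbb E_bZ_a\ge\frac{e^{-10N}}{32N^2}\|a-b\|_2^2\ge te^{-11N}. \tag{7}$$

The points $\sqrt{\lambda_j(a)}$ are $1/N$-separated. Lemma 5 therefore gives $\sum_jh_{\lambda_j(a)}(r)\le2(2+2\sqrt\pi N)\le8N$ for every $r$. So changing one count changes $Z_a$ by at most $16N$.

Let $E_a$ be the event $Z_a<te^{-11N}/2$. By McDiarmid's inequality, both $\mathbb P_a(E_a^c)$ and $\mathbb P_b(E_a)$ are at most

$$\exp\left(-\frac{t^2e^{-22N}}{512(k+2)N^2}\right)\le e^{-w}, \tag{8}$$

where we used $N\ge40$.

A pattern of length $n$ lets us simulate the Poisson experiment by taking a random prefix. The simulation fails with probability at most $(e/4)^{n/2}\le e^{-n/6}\le e^{-w}$. Together with (8), this proves the TV claim.

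*The redundancy.* Suppose first that $w\ge10$. Take $M=\lfloor e^{w/2}\rfloor$ members of $\mathcal C$, and guess the unique $a$ among them for which $E_a$ occurs. The error probability is at most $(M+1)e^{-w}\le1/2$. Fano's inequality gives

$$\bar R_n(\mathcal G)\ge\tfrac12\log M-\log2\ge w/8\ge ke^{-48N}.$$

Now suppose that $w<10$. By (7) and $|Z_a|\le k$, two members of $\mathcal C$ have TV distance at length $n$ at least $e^{-11N}/2000-2e^{-n/6}\ge e^{-12N}$. Any center is at least half this far from one of them. Pinsker's inequality gives

$$\bar R_n(\mathcal G)\ge\tfrac12e^{-24N}\ge\tfrac w{20}e^{-24N}\ge ke^{-48N}.\qquad∎$$

## 4. From Short Patterns to Polynomials of High Degree

For summable sequences $x,y$ with entries in $[0,1]$, define

$$U_{x,y}(u)\triangleq\#\{i:y_i>u\}-\#\{i:x_i>u\},\qquad 0<u\le1.$$

This function is integer valued, and $\int_0^1fU_{x,y}=\sum_i\int_{x_i}^{y_i}f$ for bounded $f$. We measure how well $x$ and $y$ agree on polynomials by the pseudometric

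$$d_J(x,y)\triangleq\sup\left\{\left|\int_0^1fU_{x,y}\right|:\ \deg f<J,\ \|f\|_{L^2[0,1]}\le1\right\}.$$

Expanding in Legendre polynomials shows that

$$\sup_{[0,1]}|f|\le J\|f\|_{L^2[0,1]}\quad\text{if }\deg f<J. \tag{9}$$

**Lemma 7** *If $\mathrm{TV}(\mu_P^m,\mu_{P'}^m)\le e^{-2m}$ and $1\le J\le m^{3/2}/16$, then $d_J(P,P')\le Je^{-m}$.*

**Proof** The assumption on $J$ forces $m\ge7$. Let $\beta_r$ be the probability that $r$ draws from $P$ are all distinct. Then

$$A(z)\triangleq\prod_i\left(1-\frac{p_i}z\right)=\sum_{r\ge0}\frac{\beta_r}{r!}(-z)^{-r}.$$

Define $\widetilde A$ and $\widetilde\beta_r$ in the same way from $P'$. We have $|\beta_r-\widetilde\beta_r|\le e^{-2m}$ for $r\le m$.

Set $Y=4/\sqrt m$, and let $\Gamma=\{\sin^2(\theta+\mathrm iY):0\le\theta\le\pi\}$. This is an ellipse with foci $0$ and $1$. The identity $\sin^2u-\sin^2v=\sin(u-v)\sin(u+v)$ shows that

$$|z-p|\ge\sinh^2Y\ge16/m\qquad\text{for }z\in\Gamma,\ p\in[0,1].$$

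Fix $z\in\Gamma$ and put $\sigma=m|z|/16\ge1$. If $p\le|z|/2$, then $|1-p/z|\ge e^{-2p/|z|}$. Otherwise $|1-p/z|\ge1/\sigma\ge\sigma^{-2p/|z|}$. In both cases $|1-p/z|\ge e^{-2p\sigma/|z|}=e^{-pm/8}$. Since $\sum_ip_i=1$, we get $|A(z)|\ge e^{-m/8}$. Using $r!\ge(r/e)^r$,

$$\left|\frac{\widetilde A(z)}{A(z)}-1\right|\le e^{m/8}\left(e^{-2m}e^{m/16}+\sum_{r>m}\left(\frac e{16}\right)^r\right)\le\frac12e^{-3m/2}. \tag{10}$$

Let $S(z)=\int_0^1U_{P,P'}(u)(z-u)^{-1}du$. Integrating term by term gives $e^{-S}=\widetilde A/A$. By (10) and the connectedness of $\Gamma$, there is a constant $S_0\in2\pi\mathrm i\mathbb Z$ with $|S-S_0|\le e^{-3m/2}$ on $\Gamma$. For any polynomial $f$, Cauchy's formula gives

$$\int_0^1fU_{P,P'}=\frac1{2\pi\mathrm i}\oint_\Gamma f(z)\,(S(z)-S_0)\,dz.$$

Suppose that $\deg f<J$ and $\|f\|_{L^2[0,1]}\le1$. By (9) and Bernstein's bound for the growth of polynomials on ellipses, $|f|\le Je^{2(J-1)Y}$ on $\Gamma$. The length of $\Gamma$ is at most $\pi e^{2Y}$. The integral is therefore at most $Je^{2JY-3m/2}\le Je^{-m}$ in absolute value. ∎

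## 5. From Polynomials to Long Patterns

Our first lemma moves one vector toward another while keeping $d_J$ small. It is a quantitative, approximate relative of the fact that ordered vectors with prescribed initial power sums form a connected set (Arnold, 1986; Kostov, 1989).

**Lemma 8** *Let $x,y\in[0,1]^K$ be nonincreasing, with $d_J(x,y)<\delta\le1/J$. For $0\le\ell\le\|x-y\|_1$, there is a nonincreasing $z\in[0,1]^K$ with*

$$\|z-x\|_1=\ell,\qquad\|z-y\|_1=\|x-y\|_1-\ell,\qquad d_J(z,y)<\delta.$$

**Proof** Consider the box of vectors $z$ with each $z_i$ between $x_i$ and $y_i$. On this box, $\|z-x\|_1+\|z-y\|_1=\|x-y\|_1$. Sorting $z$ keeps it in the box and increases neither distance, so it changes neither. It also preserves $d_J(z,y)$.

Choose $\delta_0>d_J(x,y)$ and $\epsilon>0$ with $\delta_0+\epsilon\ell<\delta$. Maximize $\|z-x\|_1$ over the nonempty compact subset of the box given by

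$$\|z-x\|_1\le\ell,\qquad d_J(z,y)\le\delta_0+\epsilon\|z-x\|_1 .$$

Take a sorted maximizer $z$. Suppose for contradiction that $\|z-x\|_1<\ell$, so that $z\ne y$.

Write $U=U_{z,y}$, and let $q$ be its orthogonal projection in $L^2[0,1]$ onto polynomials of degree less than $J$. Then $\|q\|_{L^2}=d_J(z,y)$, and (9) gives $|q|<1$ on $[0,1]$. If $q=0$, any small move toward $y$ is feasible, contradicting maximality. So $q\ne0$.

Moving $z_i$ toward $y_i$ changes $d_J(z,y)$ at the rate $-q(z_i)\,\mathrm{sign}(y_i-z_i)/\|q\|_{L^2}$. By maximality this rate is positive, so

$$q(z_i)(y_i-z_i)<0\quad\text{whenever }y_i\ne z_i. \tag{11}$$

Let $I_i=[\min(z_i,y_i),\max(z_i,y_i))$. Since $z$ and $y$ are sorted, $U$ is a nonzero integer with the sign of $y_i-z_i$ throughout $I_i$. Because $|q|<1$, the function $U-q$ has that same sign on $I_i$. Outside these intervals, $U=0$.

The piecewise polynomial $U-q$ is nonzero and orthogonal to all polynomials of degree less than $J$. It must change sign at least $J$ times, since otherwise such a polynomial could match its signs. Choose $u_0<\dots<u_J$ at which its signs strictly alternate.

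If $u_j$ lies in no $I_i$, then $q$ and $U-q$ have opposite signs at $u_j$. If $u_j\in I_i$, move it within $I_i$ to a point close to $z_i$. By (11), the signs of $q$ and $U-q$ are opposite there too. These moves preserve the order of the points, since $U-q$ keeps its sign along each move.

Hence $q$ alternates in sign at $J+1$ points, contradicting $\deg q<J$. ∎

For $x\in[0,1]^K$, let $\nu_x$ be the distribution of the profile of independent Poisson counts with means $nx_i$. Fix a real function $g$ on profiles with $|g|\le1$, and let $\mathcal E(x)$ be its mean under $\nu_x$. The bounds in the next lemma do not depend on the number of symbols or on how they cluster.

**Lemma 9** *For every $x\in[0,1]^K$ and $J\ge1$, there is a real polynomial $f$ of degree less than $J$ with*

$$\sup_{[0,1]}|f|\le CnJ,\qquad\max_i|\partial_i\mathcal E(x)-f(x_i)|\le CnJe^{-cJ/\sqrt n}.$$

**Proof** Summable complex functions on profiles of all lengths form a commutative Banach algebra. The norm is $\ell_1$, and the product is convolution under union of multisets. The norm is multiplicative on nonnegative elements.

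Let $\mathbf e_r$ be the point mass at $\{r\}$ for $r\ge1$, and let $\mathbf e_0$ be the point mass at the empty profile. Then

$$\nu_x=\prod_iF(x_i),\qquad F(p)\triangleq\sum_{r\ge0}\mathrm{poi}(np,r)\,\mathbf e_r .$$

The function $F$ is entire, with

$$\|F(p)\|=e^{n(|p|-\operatorname{Re}p)},\qquad\|F^{(l)}(p)\|\le(2n)^l\|F(p)\|. \tag{12}$$

Put $G(\theta)=F(\sin^2\theta)$. For $|\operatorname{Im}\theta|\le n^{-1/2}$, we have $\|G(\theta)\|\le e^{2n\sinh^2(\operatorname{Im}\theta)}\le e^3$. Cauchy's estimate gives $\|G'\|\le41\sqrt n$ on the strip of half this width.

*A local interpolant.* Let $\eta=1/(400\sqrt n)$ and fix a real $s$. Let $G_*$ be the coordinatewise minimum of $G(\theta)$ over real $\theta\in[s-\eta,s+\eta]$, and put $\rho=\|G_*\|$. Integrating $\|G'\|$ over this interval gives $\|G(s)-G_*\|\le0.21$, so $\rho\ge0.79$. On the complex disc $|\theta-s|\le\eta$,

$$\|G(\theta)\|\le1.11,\qquad\|G(\theta)-G_*\|\le0.32\le\rho/2. \tag{13}$$

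Let $W$ be the set of $i$ such that $x_i=\sin^2\theta$ for some $\theta\in[s-\eta,s+\eta]$. For $i\in W$, the element $B_i=F(x_i)-G_*$ is nonnegative. In an indeterminate $X$, expand

$$\prod_{i\in W}(X+B_i)=\sum_lb_lX^l .$$

The $b_l$ are nonnegative, so setting $X=G_*$ shows that $\sum_l\|b_l\|\rho^l=1$.

Divide this polynomial by $X+B$, discard the remainder, and set $X=G_*$. The result is

$$V(B)=\sum_lb_l\sum_{j=0}^{l-1}G_*^{\,l-1-j}(-B)^j .$$

If $\|B\|\le\rho/2$, then $\|V(B)\|\le2/\rho$. If $B=B_i$, the division is exact. Since division by a monic polynomial is unique, $V(B_i)=\prod_{j\in W\setminus\{i\}}F(x_j)$.

Now define

$$\xi_s(\theta)=\Big\langle g,\ F'(\sin^2\theta)\,V(G(\theta)-G_*)\prod_{j\notin W}F(x_j)\Big\rangle .$$

This function is analytic, and real on the real axis. By (12) and (13), it is bounded by $6n$ on the disc $|\theta-s|\le\eta$. It equals $\partial_i\mathcal E(x)$ at every real $\theta$ in the disc with $\sin^2\theta=x_i$.

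*Gluing the interpolants.* Let $r=\lfloor\eta J/(4e)\rfloor$. If $r<2$, then $J/\sqrt n$ is bounded and $f=0$ works. Assume $r\ge2$.

We use the classical cutoffs built by repeated convolution (see Hörmander, 1983, Chapter 1). Split $\mathbb R/\pi\mathbb Z$ into equal arcs of length between $\eta/4$ and $\eta/2$. Convolve the indicator of each arc $r+1$ times with the centered uniform density of width $\eta/(2r+2)$. This gives a $C^r$ partition of unity $\{\chi_s\}$, indexed by the midpoints of the arcs. Each $\chi_s$ is supported within $\eta/2$ of $s$, at most five supports contain any point, and $|\chi_s^{(l)}|\le(6r/\eta)^l$ for $l\le r$.

On the support of $\chi_s$, Cauchy's estimate gives $|\xi_s^{(l)}|\le6n(2r/\eta)^l$ for $l\le r$. Let $\xi$ be the even part of the $\pi$-periodic function $\sum_s\chi_s\xi_s$. Then $\xi(\theta)=\partial_i\mathcal E(x)$ whenever $\sin^2\theta=x_i$. Also $|\xi|\le6n$, and the Leibniz rule gives $|\xi^{(r)}|\le30n(8r/\eta)^r$.

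Write $\xi(\theta)=\sum_{j\ge0}a_j\cos2j\theta$. We have $|a_j|\le12n$, and integration by parts gives

$$\sum_{j\ge J}|a_j|\le60n\sum_{j\ge J}\left(\frac{4r}{\eta j}\right)^r\le120nJe^{-r}.$$

Since $\cos2j\theta$ is a polynomial of degree $j$ in $\sin^2\theta$, the terms with $j<J$ define the required $f$. ∎

Combining the two lemmas gives a comparison valid for all sources.

**Proposition 10** *For all $n,J\ge1$ and all sources $P,P'$,*

$$\mathrm{TV}(\mu_P^n,\mu_{P'}^n)\le Cn^2J^3\left(e^{-cJ/\sqrt n}+\sqrt{d_J(P,P')}\right). \tag{14}$$

**Proof** The claim is trivial if $d_J(P,P')\ge1/J$. Otherwise, fix $\delta$ with $d_J(P,P')<\delta\le1/J$. Let $x,y$ be the first $K$ coordinates of $P,P'$. As $K\to\infty$, $U_{x,y}\to U_{P,P'}$ in $L^1$, so $d_J(x,y)<\delta$ for large $K$.

Repeated use of Lemma 8 joins $x$ to $y$ in $\lceil\delta^{-1/2}\rceil$ steps of equal length $\ell\le2\sqrt\delta$. The total length is at most 2. Consecutive points $z,z'$ satisfy $d_J(z,z')\le2\delta$.

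For one step, let $v=z'-z$ and let $f$ be the polynomial from Lemma 9 at $z$. Write $M=CnJ$ for the bound on $|f|$. By (12), the second partial derivatives of $\mathcal E$ are bounded by $4n^2$. By Markov's polynomial inequality, $|f'|\le2J^2M$ on $[0,1]$. Therefore

$$\begin{aligned}
|\mathcal E(z')-\mathcal E(z)|&\le\Big|\sum_iv_if(z_i)\Big|+Me^{-cJ/\sqrt n}\ell+2n^2\ell^2\\
&\le\Big|\int_0^1fU_{z,z'}\Big|+Me^{-cJ/\sqrt n}\ell+(2n^2+J^2M)\ell^2 .
\end{aligned}$$

The integral is at most $2M\delta$. Summing over the steps gives

$$|\mathcal E(y)-\mathcal E(x)|\le Cn^2J^3\left(e^{-cJ/\sqrt n}+\sqrt\delta\right).$$

Take the supremum over $g$, let $K\to\infty$, and then let $\delta\downarrow d_J(P,P')$. This bounds the TV distance for a Poisson number of draws with mean $n$. That distance equals

$$\sum_l\mathrm{poi}(n,l)\,\mathrm{TV}(\mu_P^l,\mu_{P'}^l)\ge\tfrac12\mathrm{TV}(\mu_P^n,\mu_{P'}^n),$$

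by monotonicity in $l$ and because $n$ is a median of this Poisson distribution. ∎

**Proof of Theorem 1** For (a), the case $m<7$ is trivial. Otherwise use Lemma 7 and Proposition 10 with $J=\lfloor m^{3/2}/16\rfloor$. Since $J\le n^{3/2}$ and $m\ge\sqrt{m^3/n}$, we obtain (2).

For (b), apply Lemma 6 to the first $t=\lfloor c\,n^{1/3}(\log n)^{2/3}\rfloor$ power sums. For small $c$ and large $n$, we have $23N\le(\log n)/13$. Then $w\ge n^{10/39}$, so $4e^{-w}\le e^{-n^{1/4}}$ for large $n$. ∎

**Proof of Theorem 2** Part (a) follows from Lemma 6, since $k\ge n^{1/3}$ and $N\le C\sqrt{t^3/n}$.

For (b), let $\tau$ be the smaller of 1 and the right side of (2) with $m=t$. Pick $P'\in\mathcal G$, and let $Q$ be the mixture of $P'$ with the uniform distribution on $\{1,\dots,n\}$, giving the latter weight $\tau/n$. Then $\mathrm{TV}(\mu_P^n,\mu_Q^n)\le2\tau$ for all $P\in\mathcal G$, and every pattern has probability at least $(\tau/n^2)^n$ under $Q$.

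For $0<b<a\le1$, we have $a\log(a/b)\le(a-b)(1+\log(1/b))$. Summing over the patterns that are more likely under $P$ gives

$$D(\mu_P^n\|\mu_Q^n)\le2\tau\left(1+n\log(n^2/\tau)\right)\le Cn^2\tau,$$

since $\log(1/\tau)\le Cn$. ∎

**Proof of Theorem 3** Appendix A proves that

$$d_J(P,P')\le(n+1)e^{4J^2/n}\Delta_n(P,P')\qquad(1\le J\le n/2), \tag{15}$$

$$\Delta_n(P,P')\le4n^2d_J(P,P')+8n^2e^{-J^2/(2n)}\qquad(J\ge1). \tag{16}$$

For (a), we may assume $n\ge9$. With $J=\lfloor L\sqrt n/3\rfloor$, (15) gives $d_J\le(n+1)e^{-5L^2/9}$. Now apply Proposition 10.

For (b), take the pair from Theorem 1(b) with the largest permitted $m$. Set $J=\lfloor m^{3/2}/16\rfloor$, so that $J^2/n\ge c\log^2n$. Lemma 7 and (16) give $\Delta_n\le e^{-c\log^2n}$ for large $n$. ∎

**Remark 11** *The bounds (3) and (4) match up to the constant in the exponent once $t\ge Cn^{1/3}(\log n)^{2/3}$. The lower bound covers both regret and redundancy, while the upper bound is proved only for redundancy. We leave its analogue for regret open. Our theorems count statistics rather than centers, and they make no claim about the logarithmic gap in (1).*

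## Appendix A. Expected Profiles and Bernstein Polynomials

Let $B_{n,r}(p)=\binom nrp^r(1-p)^{n-r}$, so that $\mathbb E_P\varphi_r=\sum_iB_{n,r}(p_i)$ for $r\ge1$. If $h=\sum_rb_rB_{n,r}$ with $b_0=0$, then

$$\int_0^1h'\,U_{P,P'}=\sum_{r=1}^nb_r\left(\mathbb E_{P'}\varphi_r-\mathbb E_P\varphi_r\right). \tag{17}$$

**Proof of (15)** We bound Bernstein coefficients; a similar bound appears in Vinayak et al. (2019). Consider the operator

$$\mathcal Mq=(n+1)\sum_{r=0}^nB_{n,r}\int_0^1B_{n,r}\,q.$$

Derriennic (1981) showed that the Legendre polynomial on $[0,1]$ of degree $j\le n$ is an eigenfunction of $\mathcal M$, with eigenvalue $\prod_{i=1}^j\frac{n+1-i}{n+1+i}$. For $j\le J\le n/2$, this is at least $e^{-4J^2/n}$.

Let $\deg f<J$ and $\|f\|_{L^2[0,1]}\le1$, and put $h(p)=\int_0^pf$. Then $|h|\le1$ on $[0,1]$ and $\deg h\le J$. So $h=\mathcal Mq$ for a polynomial $q$ with $\|q\|_{L^2[0,1]}\le e^{4J^2/n}$. The Bernstein coefficients of $h$ thus satisfy $|b_r|\le(n+1)e^{4J^2/n}$, and $b_0=h(0)=0$. Now apply (17). ∎

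**Proof of (16)** Choose $b_0=0$ and signs $b_1,\dots,b_n$ so that (17) equals $\Delta_n(P,P')$. Since $h'=n\sum_{r<n}(b_{r+1}-b_r)B_{n-1,r}$, for complex $\theta$ we have

$$|h'(\sin^2\theta)|\le2n\left(|\sin\theta|^2+|\cos\theta|^2\right)^{n-1}\le2ne^{2n(\operatorname{Im}\theta)^2}.$$

Write $h'(\sin^2\theta)=\sum_{j<n}a_j\cos2j\theta$. Shifting the Fourier integral to $|\operatorname{Im}\theta|=j/(2n)$ gives $|a_j|\le4ne^{-j^2/(2n)}$.

The terms with $j<J$ form a polynomial of degree less than $J$, bounded by $4n^2$ on $[0,1]$. They contribute at most $4n^2d_J(P,P')$ to (17). The sum of the other terms is bounded by $4n^2e^{-J^2/(2n)}$, and $\int_0^1|U_{P,P'}|\le2$. This proves (16). ∎
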